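# An Approximation Scheme for Gossiping and All-Reduce in Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fully connected cluster in which a one-way call from processor $p_i$ occupies both sender and receiver for time $t_i$, whatever it carries. Broadcasting in this model has a polynomial time approximation scheme. For all-reduce, where every processor must learn the sum of all inputs, the best published ratio we know of is 3.5. We give polynomial time approximation schemes for all-reduce and for gossiping, with arbitrary transmission times. When the transmission times lie within a fixed ratio of each other, we also determine the optimal time asymptotically. This extends the classical golden ratio bound for identical processors.

## 1 Introduction

Many parallel computations alternate between local work and a step in which all processors exchange their results. In *gossiping*, each processor starts with an item and must learn all the others. In *all-reduce*, it must learn their sum, and a message carries only one partial sum. Barrier synchronization is a special case. Since the machines of a cluster often differ in speed, we would like schedules that are close to optimal for the machines at hand.

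We use the model of Banikazemi, Moorthy and Panda [3], in which the duration of a call depends only on its sender. This model suits short messages. Long messages that can be split lead to different questions about bandwidth (see [2, 12]).

Broadcasting is well understood in this model. Khuller and Kim [6] proved that it is NP-hard and that the Fastest Node First rule has ratio at most 1.5. Khuller, Kim and Woeginger [7] then gave a polynomial time approximation scheme (PTAS). For reduction to a single processor, Liu and Wang [11] gave a 2-approximation. Liu, Kuo and Wang [10] followed a reduction by a broadcast to obtain ratio 3.5 for all-reduce.

Better algorithms for those two steps cannot give a PTAS. On identical processors, the two steps take about $2\log_2 n$ rounds. Gossiping needs only about $\log_\varphi n\approx1.44\log_2 n$ rounds, where $\varphi$ is the golden ratio. The upper bound goes back to Entringer and Slater [4], and matching lower bounds were proved in [5, 8, 9, 13]. A good schedule must therefore collect and spread information at the same time. The known lower bounds count synchronous rounds. They do not tell us how much of the work should be moved to a small set of fast processors.

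In this paper we give a PTAS for both gossiping and all-reduce (Theorem 2). For large $n$ it finds an all-reduce schedule that is within $1+\epsilon$ of the best gossip schedule, so unlimited message size gives no asymptotic advantage. The main tool is a convex region $\Omega$ that describes how much collecting and spreading one round can do. An entropy argument shows that every schedule respects $\Omega$, and an explicit construction asymptotically attains each of its points. For bounded speed ratios this yields a formula for the optimum (Theorem 3).

We use the scheme of [7] for the last stage. Our first stage borrows its idea of treating fast processors greedily and slow ones by enumeration. That stage is also close to the scheme of Arkin et al. [1] for freeze-tag on stars. The running time depends very badly on $\epsilon$, and we do not claim that the algorithm is practical.

## 2 Problem Definition

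We are given processors $p_1,\dots,p_n$ with transmission times $0<t_1\le\dots\le t_n$. A *call* from $p_i$ to $p_j$ starting at time $s$ occupies both during $[s,s+t_i)$. A processor takes part in at most one call at a time. The *length* of a schedule is the time at which its last call ends.

**Definition 1.** *A* route *is a possibly empty sequence of calls $v_0\to v_1\to\cdots\to v_j$, each starting no earlier than the previous one ends. A* gossip schedule *contains a route from every processor to every other.*

**Definition 2.** *In an* all-reduce schedule *the items belong to a commutative semigroup, and each call carries the sum of one set of items. A processor may store such sums, and may add two of them if their sets are disjoint. At the end every processor holds the sum of all items.*

Every all-reduce schedule is a gossip schedule. Let $OPT$ be the minimum length of a gossip schedule.

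Logarithms and entropies are in base 2, and $L=\log n$. We write $t(y)=t_{\lceil y\rceil}$ for $0<y\le n$, and $n(x)=|\{i:t_i\le x\}|$. An integral whose lower limit exceeds its upper limit is zero. A *round* is a set of calls with no processor in common.

We need one earlier result.

**Theorem 1.** [7] *For every fixed $\epsilon>0$, a broadcast from the fastest processor whose length is within a factor $1+\epsilon$ of optimal can be found in polynomial time.*

## 3 Approximation Scheme

Fix $\epsilon\le1/20$ with $1/\epsilon$ an integer. We assume that $n$ is large in terms of $\epsilon$, and return to small $n$ at the end. Round each $t_i/t_1$ up to a power of $1+\epsilon$. This increases $OPT$ by a factor of at most $1+\epsilon$. For the analysis, fix an optimal gossip schedule of the rounded instance.

Since $t_n\le OPT\le2nt_n$, trying the values $2^jt_n$ gives a $T$ with $OPT\le T\le2\,OPT$. We choose the unit of time so that $T=\lfloor L\rfloor$. Our goal is a schedule of length $OPT+O(\epsilon T)$. Constants in $O(\cdot)$ are absolute. Terms $o(T)$ are for fixed $\epsilon$ and are uniform over instances.

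The schedule has three stages. The items are gathered at a set of fast processors, these processors perform an all-reduce, and the result is broadcast. The first two stages overlap in time.

**Lemma 1.** *The calls of length at least $v$ in a time window of length $D$ can be partitioned into $\lfloor D/v\rfloor$ rounds, so that any route of such calls uses strictly increasing rounds.*

*Proof.* Put a call that starts at offset $s\le D-v$ in round $\lfloor s/v\rfloor+1$. Calls with a common processor start at least $v$ apart. ∎

**Gatherings:** In a *gathering*, some processors are *roots* and make no calls. Every other processor makes exactly one call, after all calls to it have ended. At time $s$, let $\mathrm{act}(s)$ count the calls in progress, $\mathrm{wait}(s)$ the calls starting after $s$, and $\mathrm{late}(s)$ the calls ending after $s$.

With $N$ roots, given call intervals can be realized by a gathering if and only if

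$$\mathrm{act}(s)\le N+\mathrm{wait}(s)\quad\text{for all }s.\tag{1}$$

The condition is necessary because simultaneous calls have distinct receivers. For sufficiency, assign receivers in decreasing order of end time. The assigned calls that overlap the current one are all in progress just before it ends. By (1), they leave some root or waiting processor free.

**Lemma 2.** *Suppose a gathering on $y$ processors lies in a window of length $D$. Let $\nu(x)$ be the number of roots plus the number of calls of length at most $x$. Then $D\ge\int_0^\infty\log(y/\nu(x))\,dx$.*

*Proof.* Fix $x$. Give an item weight $2^{-c}$, where $c$ counts the calls longer than $x$ that have so far involved its holder, as sender or receiver. By induction, the weight held by a processor is at most one plus the number of calls of length at most $x$ used to assemble its items. Indeed, such a call adds two weights, while a longer call averages them.

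The final total weight is thus at most $\nu(x)$. By Jensen's inequality the mean of $c$ is at least $\log(y/\nu(x))$. The calls involving the holder of one item are disjoint in time, so integrating over $x$ proves the claim. ∎

**Lemma 3.** *Fix a nonempty set of roots. Let $\rho(x)$ be the first time at which the item of $x$ reaches a root in the optimal schedule. For each non-root $x$, choose a route that achieves $\rho(x)$. There is a gathering consisting of calls of these routes.*

*Proof.* For each non-root, keep the last call that it makes on any chosen route. If a kept call goes to a non-root $v$, its route continues from $v$. So the kept call of $v$ comes later. ∎

Applying Lemmas 2 and 3 with the single root $p_1$ gives

$$\int_0^L t(2^z)\,dz\le T.\tag{2}$$

The algorithm discards any guess $T$ that violates (2).

**Lemma 4.** *Given $N\ge1$ roots, we can compute in polynomial time a list of gatherings with the following property. Let $G^*$ be any gathering of length at most $T$ with these roots. Let $r^*\in[0,T]$ be a multiple of $\epsilon T$ with $\mathrm{late}^*(r^*)\le\epsilon N$. Then some gathering in the list satisfies*

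$$\mathrm{late}(r+7\epsilon T)\le\mathrm{late}^*(r)\quad\text{for all }r\ge r^*.$$

*Proof.* A call is *short* if its length is at most $\epsilon^2T$, and *long* otherwise. Let $d_1\le\dots\le d_{N'}$ consist of $N$ zeros followed by the lengths of the short calls. Put $\Phi(y)=\int_0^{\log y}d_{\lceil2^z\rceil}\,dz$.

Schedule the short calls in rounds, going backwards from time $r^*+5\epsilon T$. Let $y_0=N$ and $y_{j+1}=\min(N',\,y_j+\lceil(1-\epsilon)y_j\rceil)$. Round $j$ contains the calls in positions $y_j+1,\dots,y_{j+1}$. During this round the short calls satisfy (1) with slack at least $\lfloor\epsilon y_j\rfloor$.

For $y\le N'$, the rounds with $y_j<y$ take total time at most

$$\Phi(y)/(1-\epsilon)+2\epsilon^2T.\tag{3}$$

To see this, charge each of them, except the two of largest index, to the interval $[\log y_{j+1},\log y_{j+2}]$. This interval has length at least $\log(2-\epsilon)\ge1-\epsilon$.

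Leave the long calls where they are in $G^*$. We check (1). At a time $s\ge r^*$, at most $\lfloor\epsilon N\rfloor$ long calls are in progress, and the slack covers them.

For $s<r^*$, let $y^*=N+\mathrm{wait}^*(s)$ and $y=\min(N',y^*/\epsilon)$. The calls of $G^*$ that start after $s$ and end by $r^*$ form a gathering on $y^*$ processors with at most $2N$ roots. With $\nu_0(x)=|\{i:d_i\le x\}|$, this gathering has $\nu(x)\le2\nu_0(x)$ for $x\le\epsilon^2T$. Lemma 2 gives

$$r^*-s\ \ge\ \int_0^{\epsilon^2T}\max\Big(0,\log\frac{\epsilon y}{2\nu_0(x)}\Big)dx\ =\ \Phi(\epsilon y/2)\ \ge\ \Phi(y)-\epsilon^2T\log\frac2\epsilon .$$

By (3), all rounds with $y_j<y$ lie after $s$. There are two cases.

- If no short call has started by time $s$, then $\mathrm{act}(s)\le y^*\le N+\mathrm{wait}(s)$.
- Otherwise the current round has $y_j\ge y^*/\epsilon$. Its slack is at least $y^*\ge\mathrm{act}^*(s)$, which covers the long calls.

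Taking $s$ just below 0 also shows that no call starts at a negative time.

Now stretch all intervals by $1+\epsilon$, and replace each by a subinterval of its original length. Both operations preserve (1). Short calls keep their stretched start times, and long calls can be made to start at multiples of $\epsilon^3T$. The short calls end by $r^*+7\epsilon T$, and a long call is delayed by at most $\epsilon T$.

Long calls now have constantly many lengths and start times. We enumerate $r^*$ and the number of long calls with each length and start time, and keep the choices that satisfy (1). ∎

**Inner processors and teams:** By (2), some $\theta\in\{\epsilon^{-j}:1\le j\le1/\epsilon\}$ has the property that the values of $z$ with $\theta<t(2^z)\le\theta/\epsilon$ contribute at most $\epsilon T$ to the integral. Take the least such $\theta$, and define

$$\theta'=\theta/\epsilon,\qquad\omega=T/\theta',\qquad\tau(z)=\min(\theta,t(2^z))\quad(z\le L).$$

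Note that $\omega\theta=\epsilon T$. Hence shifting the argument or a limit of an integral of $\tau$ by $O(\omega)$ changes it by $O(\epsilon T)$. We use this repeatedly. Also, every $o(T)$ term is smaller than $\omega$ for large $n$.

A processor is *inner* if $t_i\le\theta'$, and *outer* otherwise. Let $K$ be the set of inner processors. In $[0,L]$, each of the conditions $\theta<t(2^z)\le\theta'$ and $t(2^z)>\theta'$ holds on a set of measure at most $\omega$. Therefore $\log n(\theta)\ge L-2\omega$.

Let $\mu=\lfloor T-3\omega\rfloor$, $m=2^\mu$ and $q=2/\epsilon+2$. Then $(q+1)m\le n(\theta)$, and in particular $m\le\epsilon|K|$. Repeated halving from $K$ down to $p_1,\dots,p_m$, or repeated doubling back up, takes time at most

$$\int_\mu^{\log|K|}t(2^z)\,dz+2\theta'=O(\epsilon T).\tag{4}$$

For $0\le j<q$, *team* $j$ consists of the $m$ processors $p_{j+1},p_{j+1+q},p_{j+1+2q},\dots$. The $2^z$ fastest members of a team have transmission times at most $\sigma(z)=\tau(z+\log q)$.

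Sums held by $y$ processors can be *relocated* to any prescribed $y$ processors in one round: the holders outside the target set call the non-holders inside it.

**The final broadcast:** Replace $K$ by one source with transmission time $t_0=1/\sum_{p_i\in K}t_i^{-1}$. Let $\beta$ be the optimal time to broadcast from this source to the outer processors. Put $\eta=2^{-1-1/\epsilon}$.

**Lemma 5.** *(a) We have $\beta\le OPT$. We can compute in polynomial time a broadcast from $K$ to all processors of length at most $(1+\epsilon)\beta+\theta'$.*

*(b) There are a time $e\le OPT-\beta+2\epsilon T$ and a set $Y$ of at least $\eta n$ processors with the following property. On any route of the optimal schedule that ends in $Y$, every call with an inner sender starts before $e$.*

*Proof.* By time $s$ the inner processors can finish at most $s/t_0$ calls. So the single source can imitate any broadcast from $K$, and every such broadcast takes time at least $\beta$. In particular $\beta\le OPT$. By calling continuously, the inner processors finish at least $(s-\theta')/t_0$ calls. So they can imitate the single source with delay $\theta'$. Theorem 1 now gives (a).

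For (b), if $\beta\le2\epsilon T$, take $e=OPT$ and let $Y$ contain all processors. Otherwise take $e=OPT-\beta+2\epsilon T$. Let $Y$ be the set of processors that cannot be reached from $K$ using calls that start at or after $e$.

Suppose $|Y|<\eta n$. By (2), the $\lceil2\eta n\rceil$ fastest processors have transmission times at most $\epsilon T$. More than $\eta n$ of them lie outside $Y$, and these can inform $Y$ in one more round. This gives a broadcast from $K$ of length at most $OPT-e+\epsilon T<\beta$, a contradiction. ∎

**The rate region:** For $x,y\ge0$ let $f(x,y)=(x+y)\log(x+y)-x\log x-y\log y$. This function is nondecreasing, concave and homogeneous of degree one, and hence superadditive. Let $\Omega$ be the set of pairs $(F,G)$ such that

$$0\le F\le f(\alpha_1,\alpha_2),\qquad0\le G\le f(\alpha_2,\alpha_3)$$

for some probability vector $(\alpha_1,\alpha_2,\alpha_3)$. It is a convex, symmetric subset of $[0,1]^2$ that contains $(1,0)$ and $(0,1)$. We think of $F$ as the rate of spreading and $G$ as the rate of collecting.

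**Lemma 6.** *Fix a round. Suppose a token at a random processor $V$ either stays there or follows a call of the round, ending at $V'$. Then $(H(V'|V),H(V|V'))\in\Omega$.*

*Proof.* For a call $c$, let $\alpha_1^c,\alpha_2^c,\alpha_3^c$ be the probabilities that the token stays at its sender, follows it, or stays at its receiver. All these events are disjoint. The two entropies equal $\sum_cf(\alpha_1^c,\alpha_2^c)$ and $\sum_cf(\alpha_2^c,\alpha_3^c)$. Now apply superadditivity and monotonicity. ∎

The next construction attains these rates. It combines Yates's method for summing over subsets [14] with cyclic shifts like those used in Fibonacci gossip schemes.

**Lemma 7.** *Let $i_1,i_2,i_3$ be positive integers with sum $\ell$, and let $P=\binom{i_2+i_3}{i_2}$. Suppose each of $P$ values is held by its own set of $\binom{\ell}{i_1+i_2}$ processors. In $\ell$ rounds, using at most $2^\ell P$ processors in all, we can give the sum of the values to $P\binom\ell{i_1}$ processors.*

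*Proof.* Name the processors $(S,s)$, where $S\subseteq\{1,\dots,\ell\}$, $i_1\le|S|\le i_1+i_2$ and $s\in\mathbb Z_P$. Initially $(S,s)$ holds value $s$ if $|S|=i_1+i_2$, and nothing otherwise.

We maintain that $(S,s)$ holds the sum of the values $s,s+1,\dots,s+c(S)-1$. After round $h$, the number $c(S)$ counts the sets $S'\supseteq S$ of size $i_1+i_2$ with $S'\setminus S\subseteq\{1,\dots,h\}$.

In round $h$, for each $S$ with $h\notin S$ and $|S|<i_1+i_2$, processor $(S\cup\{h\},s+c(S))$ calls $(S,s)$. These calls form a round, and they preserve the invariant. We always have $c(S)\le\binom{\ell-|S|}{i_3}\le P$, so no value is added twice. At the end, $c(S)=P$ whenever $|S|=i_1$. ∎

**All-reduce within a team:** Suppose a set of items is given as $k\le m$ partial sums at the $k$ fastest members of a team. For integers $a,b\ge0$ with $a+b\le\mu$, the team is in *state* $(a,b)$ if the items are split into $2^a$ parts, each part's sum has $2^b$ holders, and the holders are the $2^{a+b}$ fastest members. Parts may be empty.

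Let $\ell=\lceil\sqrt T\rceil$. There are three moves between states.

- *Halve:* $(a,0)\to(a-1,0)$, in time $\sigma(a)$.
- *Double:* $(a,b)\to(a,b+1)$, in time $\sigma(a+b)$.
- *Mix:* $(a,b)\to(a-g,b+g')$, in time $(\ell+1)\sigma(a+b+2\ell)$. This requires $b\ge\ell$ and $a+b+2\ell\le\mu$. It also requires, for some $i_1,i_2,i_3$ as in Lemma 7,
$$0\le g\le\log\binom{i_2+i_3}{i_2},\qquad0\le g'\le\log\binom{i_1+i_2}{i_2}-1.$$

To mix, form groups of $2^g$ parts and pad each group with empty parts to size $P$. Each group runs $\lfloor2^b/\binom\ell{i_1+i_2}\rfloor$ disjoint copies of Lemma 7. All copies fit in the $2^{a+b+2\ell}$ fastest members. Each group's sum gets at least

$$2^{b-1}P\binom\ell{i_1}\Big/\binom\ell{i_1+i_2}=2^{b-1}\binom{i_1+i_2}{i_2}$$

holders. We discard the excess and relocate.

Let $M(k)$ be the least time to reach $(0,\mu)$ from a state $(a,0)$ with $2^a\ge k$. It is found by a shortest path computation. We compare it with a continuous problem.

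**Definition 3.** *A* trajectory *is a continuous, piecewise linear curve $(a(u),b(u))$, $0\le u\le U$, with $b(0)=0$, $a(U)\le0$ and velocity $(b',-a')\in\Omega$. Its* level *$z(u)=a(u)+b(u)$ must never exceed $L$. Its* cost *is $\int_0^U\tau(z(u))\,du$.*

**Lemma 8.** *Let $1\le k\le m$. If a trajectory of cost $C$ has $U\le2T/\epsilon$, $a(0)\ge\log k-5\omega$ and $z(U)\ge L-5\omega$, then $M(k)\le C+O(\epsilon T)$.*

*Proof.* Let $a_0=\max(0,\lfloor a(0)-4\omega\rfloor)\le\mu$. Start with $a=\max(a_0,\lceil\log k\rceil)$ and halve down to $a_0$. These $O(\omega)$ moves take time $O(\epsilon T)$.

If $a_0>0$, double $\ell$ times and follow the trajectory in blocks of length $\ell$. The mean velocity $(F,G)$ of a block lies in $\Omega$. Round its probability vector, scaled by $\ell$, to positive integers $i_1,i_2,i_3$ with sum $\ell$. Since $\log\binom{i+j}j\ge f(i,j)-\log(i+j+1)$, there is a mix move with $g=\ell G\pm O(\log\ell)$ and $g'=\ell F\pm O(\log\ell)$. Make these moves until $a=0$, truncating the last $g$ if necessary.

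Until then, our state differs from $(a(u)-4\omega,b(u))$ by $O(\ell+(U/\ell)\log\ell)=o(T)$. So every move is allowed, and $\sigma(a+b+2\ell)\le\tau(z(u))$ throughout its block. Since $a(U)\le0$, we reach $a=0$ at some $u_0\le U$. The mix moves take at most $1+1/\ell$ times the cost of the trajectory on $[0,u_0]$. If $a_0=0$, put $u_0=0$.

In both cases we now have $b\ge z(u_0)-5\omega$. Doubling up to $\mu$ takes time at most $\int_{z(u_0)}^{z(U)}\tau(z)\,dz+O(\epsilon T)$. Since $|z'|\le1$, this integral is at most the cost of the trajectory on $[u_0,U]$. ∎

**Very fast processors:** Call $p_i$ *tiny* if $t_i<\epsilon$. If there are tiny processors, it may be better to reduce to one processor and then broadcast. Halving $k$ sums to one within a team takes time

$$A(k)=\sum_{a=1}^{\lceil\log k\rceil}\sigma(a)\le\int_0^{\log k}\tau(z)\,dz+o(T).\tag{5}$$

Let $J=\sum_{p_i\text{ tiny}}T/t_i$. We broadcast from $p_1$ to team 0 as follows. First inform its tiny members by doubling, in time at most $\epsilon T$. Then let them call other members, fastest first, for time $\epsilon T$. Unless all its members are tiny, team 0 contains the fastest processor from each successive group of $q$ tiny ones. So at least $\min(m,\epsilon J/(2q))$ members are now informed. Finish by doubling. The total time $B$ satisfies

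$$B\le\int_{\log J}^L\tau(z)\,dz+O(\epsilon T).\tag{6}$$

If there are no tiny processors, put $B=\infty$.

**The lower bound:** From now on $\rho$ refers to the root set $K$. The next lemma shows that the optimal schedule cannot do much better than our two methods.

**Lemma 9.** *Let $r\ge0$, $X=\{x:\rho(x)\ge r\}$ and $1\le k\le\min(m,T|X|)$. Then*

$$r+\min\big(M(k),\,A(k)+B\big)\le e+O(\epsilon T).$$

*Proof.* Call a route *outer* if all its senders are outer. By Lemma 1, the calls with outer senders fit in at most $\omega$ rounds. Hence outer routes join a given processor to at most $2^\omega$ processors in each direction.

At least half of the pairs in $X\times Y$ therefore have no outer route. Choose a route for each such pair. Its *middle* runs from its first call with an inner sender through its last such call. By Lemma 5 the middle lies in $[r,e+\theta']$.

*Cutting the routes.* The *grade* of a call from $p_i$ is 0 if $p_i$ is tiny, and $\min(\theta,t_i)$ otherwise. There are constantly many grades. Cut the middle just before each call whose grade is smaller than all earlier grades in it. Also cut just after each call whose grade is smaller than all later grades in it.

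The grade of a piece is the least grade of its calls. We get *descending* pieces of decreasing grades, one *central* piece of least grade, and *ascending* pieces of increasing grades.

Enclose each piece in the smallest time window with integer ends. The list of grades and windows is the *type* of the pair. There are $2^{o(T)}$ types. Fix the most common one, and let $D$ be the total length of its windows. Then

$$D\le\min(T,e-r)+o(T).$$

It suffices to show that $\min(M(k),A(k)+B)\le D+O(\epsilon T)$.

*Entropies at the cuts.* Let $(x,y)$ be a uniformly random pair of this type. Then $H(x,y)\ge\log|X|+L-o(T)$. It follows that $H(x)\ge\log|X|-o(T)$, $H(y)\ge L-o(T)$ and $I(x;y)=o(T)$.

Let $V_0,\dots,V_w$ be the positions of the route at the cuts, including both ends of the middle. Outer routes join $x$ to $V_0$ and $V_w$ to $y$. So $H(x|V_0)$, $H(V_0|x)$, $H(y|V_w)$ and $H(V_w|y)$ are all at most $\omega$. Therefore

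$$H(V_0)\ge\log k-2\omega,\qquad H(V_w)\ge L-2\omega,\qquad I(V_0;V_w)\le3\omega.\tag{7}$$

Let $V$ be the position at either end of a piece of grade $v>0$. We claim that

$$\tau(H(V)-\omega)\le v,\tag{8}$$

unless $V$ is the cut just after a central piece of grade 0. This is clear if $v=\theta$. Otherwise, by the choice of cuts, $V$ is the sender of a call of length at most $v$, or the receiver of a call with length in $[\epsilon,v]$. It thus takes at most $n(v)T/\epsilon$ values, which gives (8).

Apply Lemma 1 to the window of a piece of grade $v>0$. The resulting rounds do not depend on $(x,y)$, and there are at most $1/v$ times the window length of them. Let a token follow the route through these rounds. By Lemma 6, each round gives a point $(F,G)\in\Omega$. The entropy of the token's position changes by $F-G$ in that round.

*Case 1: the central grade is positive.* Start a curve at $(H(V_0)-3\omega,0)$. For each piece add a segment whose duration is its number of rounds and whose velocity is the mean of its points $(F,G)$.

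The level at cut $i$ is $H(V_i)-3\omega$. By (8), $\tau\le v$ along a segment of grade $v$. So the cost is at most $D$, and $U\le D/\epsilon\le2T/\epsilon$. By the chain rule, the sum of all the values $G$ is at least $H(V_0|V_w)$. Hence

$$a(U)\le I(V_0;V_w)-3\omega\le0.$$

The curve is therefore a trajectory, and by (7) it meets the conditions of Lemma 8. We get $M(k)\le D+O(\epsilon T)$.

*Case 2: the central grade is 0.* Let $n'$ be the number of tiny processors. The central piece starts at one of them. It ends at the receiver of one of their calls, of which there are at most $J$.

The descending pieces thus take the entropy from at least $\log k-2\omega$ to at most $\log n'$. The ascending pieces take it from at most $\log J$ to at least $L-2\omega$. It changes by at most 1 per round. By (8), a descending piece that crosses a value $z$ downwards has grade at least $\tau(z-\omega)$. So does an ascending piece that crosses $z$ upwards. Hence

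$$D\ge\int_{\log n'}^{\log k-2\omega}\tau(z-\omega)\,dz+\int_{\log J}^{L-2\omega}\tau(z-\omega)\,dz.$$

Also $\int_0^{\log n'}\tau(z)\,dz\le\epsilon L$. By (5) and (6), $A(k)+B\le D+O(\epsilon T)$. ∎

**Putting the stages together:** Compute the list of Lemma 4 with root set $K$. For each gathering in it of length at most $2T$, and each multiple $r_0\in[0,2T]$ of $\epsilon T$ with $\mathrm{late}(r_0)\le m$, build the following schedule. Output the shortest one. We write $r_j=r_0+j\epsilon T$.

1. Redirect each call that starts at or after $r_0$ to an inner processor that receives no other call ending after $r_0$. All calls ending after $r_0$ now have distinct receivers. Permute the roots so that the inner receivers of these calls are the slowest members of $K$. Call these receivers *reserved*. None of them is in a team. Run the gathering.

2. *Batch* 0 consists of the sums at the unreserved inner processors at time $r_0$. Halve it to $k_0=m$ sums and relocate them to team 1. By (4), this takes time $h=O(\epsilon T)$.

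3. For $j\ge1$, batch $j$ consists of the sums at the reserved processors whose last incoming call ends in $(r_{j-1},r_j]$. There are $k_j\le\mathrm{late}(r_{j-1})$ of these. At time $r_j+h$, relocate them to the fastest members of team $j+1$.

4. Let $E$ be the maximum, over nonempty batches, of
$$r_j+h+\theta'+\min\big(M(k_j),A(k_j)+B\big).$$
If the minimum for a batch is $M(k_j)$, its team makes the corresponding moves. Each other batch is halved to one processor by time $E-B$. These processors call $p_1$ in turn, and $p_1$ broadcasts the sum of their batches to team 0.

5. For all $i$ in parallel, the $i$th members of the teams that reached state $(0,\mu)$ call the $i$th member of team 0 in turn. By time $E+2q\theta$, every member of team 0 holds the sum of all items.

6. Relocate this sum to $p_1,\dots,p_m$, spread it to $K$ by doubling, and apply Lemma 5(a).

Every item lies in exactly one batch, and the teams are disjoint. So this is an all-reduce schedule. Its length is at most $E+\beta+O(\epsilon T)$.

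**Theorem 2.** *For every fixed $\epsilon>0$ there are a number $n_0$ and a deterministic polynomial time algorithm with the following guarantee. Given $n\ge n_0$ processors with arbitrary transmission times, it finds an all-reduce schedule of length at most $1+\epsilon$ times the optimal gossip time. Moreover, gossiping and all-reduce each have a PTAS for all $n$.*

*Proof.* Let $G^*$ be the gathering of Lemma 3 with root set $K$. Each chosen route has at most $\omega\le T$ calls. A call that ends after time $r$ lies on the route of some $x$ with $\rho(x)>r$. Therefore

$$\mathrm{late}^*(r)\le T\,|\{x:\rho(x)\ge r\}|.\tag{9}$$

Let $r^*$ be the least nonnegative multiple of $\epsilon T$ with $\mathrm{late}^*(r^*)\le m$. Consider the gathering promised by Lemma 4, with $r_0=r^*+7\epsilon T$.

For a nonempty batch $j\ge1$, put $r=r^*+(j-1)\epsilon T$. Then $k_j\le\mathrm{late}^*(r)\le m$, so by (9) Lemma 9 applies to $r$ and $k_j$.

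For batch 0, put $r=\max(0,r^*-\epsilon T)$. Either $\mathrm{late}^*(r)>m$, or $r=0$ and $X$ contains all processors. In both cases Lemma 9 applies with $k=m$.

For every batch, $r_j\le r+8\epsilon T$. Hence

$$E\le e+O(\epsilon T)\le OPT-\beta+O(\epsilon T).$$

The schedule has length $(1+O(\epsilon))OPT$, and every step takes polynomial time. Rescaling $\epsilon$ proves the first claim. Since $OPT$ is a lower bound for both problems, this handles both for $n\ge n_0$.

For $n<n_0$ we solve either problem exactly. Some optimal schedule has only calls that give the receiver a new item (for gossiping) or a new partial sum (for all-reduce). It therefore has boundedly many calls. We try all such sequences of calls, starting each call as early as possible. ∎

## 4 The Optimal Time for Bounded Speed Ratios

Let $\Gamma$ be the infimum of $\int_0^Ut(2^{z(u)})\,du$ over all trajectories with $z(0)=z(U)=L$.

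**Theorem 3.** *Fix $c\ge1$. For instances with $t_n\le ct_1$, the optimal gossip time and the optimal all-reduce time are both $(1+o(1))\Gamma$, uniformly as $n\to\infty$.*

*Proof.* Use the setting of Section 3 with $\epsilon\le1/(20c)$. Rounding changes $\Gamma$ by a factor of at most $1+\epsilon$. Since $t_1L\le OPT\le2t_n\lceil L\rceil$, all scaled transmission times lie in $[\epsilon,1/\epsilon]$. So there are no tiny or outer processors, $\tau(z)=t(2^z)$, $\beta=0$ and $e=OPT$.

The proof of Lemma 9, with $r=0$ and $k=m$, gives a trajectory of cost at most $OPT+o(T)$. Its end levels are within $O(\omega)$ of $L$. Extending it at the start with velocity $(0,1)$ and at the end with velocity $(1,0)$ shows that $\Gamma\le OPT+O(\epsilon T)$.

Conversely, going straight down to level 0 and back costs at most $2T$ by (2). So it suffices to consider trajectories with $U\le2T/\epsilon$, and Lemma 8 gives $M(m)\le\Gamma+O(\epsilon T)$. With $r_0=0$, our all-reduce schedule has length $M(m)+O(\epsilon T)$. Since $\epsilon$ is arbitrary, the theorem follows. ∎

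Suppose all $t_i=1$. Both $F$ and $G$ must integrate to at least $L$ along the trajectory. By symmetry and concavity, the largest value of $(F+G)/2$ on $\Omega$ is $\max_\alpha f(\alpha,1-2\alpha)=\log\varphi$, attained with $F=G$. Thus $\Gamma=\log_\varphi n$, and we recover the leading term of the classical bound.

With unequal speeds, other points of $\Omega$ matter. Let $n^{0.99}$ processors have transmission time 1 and the rest 1.05. The best trajectory that uses only reduction, golden ratio gossiping and broadcasting costs more than $1.447L$. However, the vector $(0.1,0.45,0.45)$ shows that $(0.376,0.9)\in\Omega$. Descending to level $0.99L$ with this velocity, gossiping there, and ascending with velocity $(0.9,0.376)$ costs less than $1.446L$. So even with two speeds, no trajectory built from the three classical methods is optimal.

## References

1. E. M. Arkin, M. A. Bender, S. P. Fekete, J. S. B. Mitchell and M. Skutella. The Freeze-Tag Problem: How to Wake Up a Swarm of Robots. *Algorithmica* 46, 2006.
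2. N. Ballan and R. Cohen. DualColl: Throughput-Optimal Bandwidth-Bound Collective Communications via Fractional Tree Packing. arXiv:2610.15704, 2026.
3. M. Banikazemi, V. Moorthy and D. K. Panda. Efficient Collective Communication on Heterogeneous Networks of Workstations. *ICPP*, 1998.
4. R. C. Entringer and P. J. Slater. Gossips and Telegraphs. *Journal of the Franklin Institute* 307, 1979.
5. S. Even and B. Monien. On the Number of Rounds Necessary to Disseminate Information. *SPAA*, 1989.
6. S. Khuller and Y.-A. Kim. Broadcasting in Heterogeneous Networks. *Algorithmica* 48:1–21, 2007.
7. S. Khuller, Y.-A. Kim and G. Woeginger. Approximation Schemes for Broadcasting in Heterogenous Networks. *APPROX*, 2004.
8. D. W. Krumme, G. Cybenko and K. N. Venkataraman. Gossiping in Minimal Time. *SIAM Journal on Computing* 21, 1992.
9. R. Labahn and I. Warnke. Quick Gossiping by Multi-Telegraphs. In *Topics in Combinatorics and Graph Theory*, 1990.
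10. P. Liu, M.-C. Kuo and D.-W. Wang. An Approximation Algorithm and Dynamic Programming for Reduction in Heterogeneous Environments. *Algorithmica* 53, 2009.
11. P. Liu and D.-W. Wang. Reduction Optimization in Heterogeneous Cluster Environments. *IPDPS*, 2000.
12. P. Patarasuk and X. Yuan. Bandwidth Optimal All-Reduce Algorithms for Clusters of Workstations. *Journal of Parallel and Distributed Computing* 69:117–124, 2009.
13. V. S. Sunderam and P. Winkler. Fast Information Sharing in a Complete Network. *Discrete Applied Mathematics* 42, 1993.
14. F. Yates. *The Design and Analysis of Factorial Experiments*. Imperial Bureau of Soil Science, 1937.
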